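\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}

\begin{document}

\title{Exponential random graphs with signed edge weights:\\ A sharp threshold for universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Attractive exponential random graphs with edge weights in $[0,1]$ are asymptotically Erd\H{o}s-R\'enyi for every weight distribution. We determine how far the range of the weights can be extended below zero. Let the range be $[-a,1]$, and let the distribution be symmetric about its midpoint and satisfy a convexity condition, as the two-point, uniform and symmetric Beta distributions do. Then the edge-triangle model is Erd\H{o}s-R\'enyi at all attractive parameters if and only if $a\leq 1/2$. For $a>1/2$ the network splits into $k$ mutually hostile factions, every $k$ occurs, and there are infinitely many first order phase transitions. For the same distributions we find the exact threshold for every odd cycle, and we locate it within $(\log 2+o(1))/p$ for every subgraph with an odd number $p$ of edges whose shortest cycle is odd. Without the convexity condition no $a>0$ is admissible for these subgraphs.
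\end{abstract}

\section{Introduction}
\label{intro}
A tie in a network has a strength, and quite often it also has a sign. Countries are allies or rivals, users of a trading platform trust or distrust each other, and the activities of two brain regions are correlated or anticorrelated. Exponential random graphs offer a convenient way of introducing dependence among such ties, by rewarding the density of a fixed subgraph. When the subgraph is a triangle and the weights are signed, the reward goes to triples whose three weights have a positive product. This is the principle of structural balance of Heider \cite{Heider} and Cartwright and Harary \cite{CH}. See Davis \cite{Davis} for a weaker form of balance that allows more than two opposing camps.

For non-negative weights, rewarding a subgraph creates no macroscopic structure. Chatterjee and Diaconis \cite{CD} proved that unweighted ``attractive'' models are asymptotically Erd\H{o}s-R\'enyi in the cut metric, and Radin and Yin \cite{RY} derived their phase diagram. Yin \cite{Yin} carried the variational theory over to weighted edges. DeMuse, Larcomb and Yin \cite{DLY} then studied a general weight distribution on $[0,1]$. Starting from the Erd\H{o}s-R\'enyi description, they obtained a single phase transition curve under a technical assumption on the cumulant generating function. For symmetric distributions they also identified universal behavior in the two near-degenerate regions, where the graph is almost empty or almost complete.

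The Erd\H{o}s-R\'enyi description rests on H\"older's inequality, and this is where the sign of the weights matters. Bhamidi et al.\ \cite[Theorems 3.9 and 3.14]{BCCD} established the description when the weights are non-negative, when the subgraph has an even number of edges, and when the subgraph is a star. The signed edge-triangle model belongs to none of these cases. (Theorem 3.4 of \cite{Yin} is worded for bounded weights of either sign. Our results show that some restriction has to be added.) For multilinear interactions between vertex spins, Bhattacharya, Deb and Mukherjee \cite{BDM} handle odd degree by assuming that a positive value is never more costly than its negative, and they give a numerical example of symmetry breaking when this fails. In our setting such a comparison is lost as soon as the edge parameter is sufficiently negative. Finitely supported weights also fit into the colored models of Bhattacharya et al.\ \cite{BDGZ}, who prove general results at high temperature and at zero temperature.

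This paper shows that the unit interval of \cite{DLY} can be enlarged by a definite amount and no more. Let the weights range over $[-a,1]$. We work with a class of distributions that contains every symmetric distribution satisfying the technical assumption of \cite{DLY} for two edges. Within this class, the edge-triangle model is Erd\H{o}s-R\'enyi in the entire attractive half-plane exactly when $a\leq 1/2$. For the cycle of odd length $p$ the threshold is the positive root $a_p$ of
\begin{equation}
\label{ap}
(p-1)a^p+pa^{p-1}=1.
\end{equation}
The threshold is thus itself universal, being the same for all distributions in the class. For an arbitrary subgraph with an odd number $p$ of edges, the description remains valid within the class up to $a=(4p)^{-1/(p-2)}$, and it fails beyond $a_p$ if the shortest cycle of the subgraph is odd. We do not close the gap between these two bounds for subgraphs other than cycles. Past the threshold, the two degenerate states of the edge-triangle model are joined by an infinite sequence of states with $2,3,4,\dots$ factions, for every weight distribution.

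The main difficulty is to exclude non-constant states at all temperatures, right up to the threshold, without a formula for the rate function. We do so by viewing the rate function as a convex function of the squared distance to the midpoint of the range, and comparing a graphon with two constants that are mirror images of each other. Convexity in a power of the edge density was used by Lubetzky and Zhao \cite{LZ}, and expansions of the Bernoulli entropy about $1/2$ were combined with spectral arguments by Neeman, Radin and Sadun \cite{NRS}. The numbers $a_p$ are known from the convex envelopes of odd monomials \cite{LP}. Our treatment of the factions follows Yin, Rinaldo and Fadnavis \cite{YRF}, who deduced from the theorems of Bollob\'as \cite{Bollobas} and Razborov \cite{Razborov} that Tur\'an graphs govern the unweighted \emph{repulsive} model.

Section \ref{background} sets up the model and recalls the variational principle. Section \ref{Legendre} introduces the class of weight distributions. In Section \ref{maximization} we state the threshold theorems and prove the Erd\H{o}s-R\'enyi description below the threshold. Section \ref{asymptotics} shows that the threshold cannot be raised and that the convexity condition cannot be dropped, and it ends with the description of the factions.

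\section{Background}
\label{background}
Let $\mu$ be a non-degenerate probability measure with compact support. We call the convex hull of the support the \emph{range} of $\mu$. If weights of both signs occur, multiplication by a positive constant brings the range to the form $[-a,1]$ with $a>0$, and only rescales the parameters below. We write
\begin{equation*}
A=1+a \qquad\text{and}\qquad c=\frac{1-a}{2}
\end{equation*}
for the length and the midpoint of this interval.

Let $\W$ be the space of graphons, that is, of symmetric measurable functions $h$ from $[0,1]^2$ to the range of $\mu$. For a finite simple graph $H$ put
\begin{equation}
t(H,h)=\int_{[0,1]^{V(H)}}\prod_{\{i,j\}\in E(H)}h(x_i,x_j)\,dx,
\qquad m(h)=\int_{[0,1]^2}h.
\end{equation}
Once graphons at cut distance $\delta_\square$ zero are identified, $\W$ becomes a compact metric space on which every $t(H,\cdot)$ is continuous \cite{Lov}. A weighted complete graph $G_n$ on $n$ vertices is identified with the step graphon given by its matrix of weights.

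Let $\PR_n$ be the law of $G_n$ when the weights are iid with distribution $\mu$. Fix a finite simple graph $H_2$ with $p$ edges. The edge-weighted exponential random graph is
\begin{equation}
\label{pmf}
d\PR_n^\beta(G_n)=\exp\left(n^2\left(\beta_1m(G_n)+\beta_2t(H_2,G_n)-\psi_n^\beta\right)\right)d\PR_n(G_n),
\end{equation}
where $\psi_n^\beta$ is the normalization constant. The model is attractive when $\beta_2\geq0$. Since even $p$ is covered by \cite{BCCD}, \emph{we assume throughout that $p\geq3$ is odd}.

The cumulant generating function and the Cram\'er rate function of $\mu$ are
\begin{equation}
K(\theta)=\log\int e^{\theta x}\mu(dx),\qquad I(u)=\sup_{\theta\in\R}\{\theta u-K(\theta)\}.
\end{equation}
Define
\begin{equation}
\label{Phi}
\Phi(h)=\beta_1m(h)+\beta_2t(H_2,h)-\frac12\int_{[0,1]^2}I(h),
\qquad
L(u)=\beta_1u+\beta_2u^p-\frac12I(u),
\end{equation}
so that $L$ is the restriction of $\Phi$ to constant graphons. The following consequence of the large deviation principle of Chatterjee and Varadhan \cite{CV} holds regardless of the signs of the weights.

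\begin{theorem}[Theorems 3.1 and 3.3 in \cite{Yin}]
\label{var}
The limit $\psi_\infty^\beta=\lim_{n\to\infty}\psi_n^\beta$ exists and equals $\max_{h\in\W}\Phi(h)$, the maximum being attained. Under $\PR_n^\beta$, the cut distance from $G_n$ to the set of maximizers tends to $0$ in probability.
\end{theorem}

\begin{definition}
The model is \emph{Erd\H{o}s-R\'enyi} at $\beta$ if every maximizer of $\Phi$ is constant almost everywhere. It has \emph{broken symmetry} at $\beta$ if no maximizer of $\Phi$ is constant.
\end{definition}

In the first case $\psi_\infty^\beta=\max L$, which is the formula on which the analysis in \cite{DLY} is built. In the second case $\psi_\infty^\beta>\max L$, and a typical $G_n$ stays at a positive cut distance from all constant graphons.

\section{Legendre duality and convexity}
\label{Legendre}
We use the following standard facts \cite{Brown}. The function $K'$ is an analytic bijection from $\R$ onto the interior of the range, and $K''>0$. Its inverse is $I'$. Thus $I$ is analytic and strictly convex in the interior of the range, and $I'$ tends to $-\infty$ and $\infty$ at the two ends. On the closed range $I$ is continuous with values in $[0,\infty]$, and outside the range it is infinite. In particular, all maximizers of $L$ are interior points. When $\beta_2=0$ the functional $\Phi$ may be maximized pointwise and the model is Erd\H{o}s-R\'enyi, so in the proofs we take $\beta_2>0$.

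\vskip.1truein

\noindent\textbf{Assumption}
The distribution $\mu$ has range $[-a,1]$ and is symmetric about $c$, and $I'(c+r)/r$ is non-decreasing for $0<r<A/2$.

\vskip.1truein

This concerns only the shape of $\mu$, since it is preserved when $\mu$ is moved to another interval by an affine map. Condition (i) below is the technical assumption of \cite{DLY} in the case $p=2$. It is a form of the GHS inequality \cite{EMN}, while (ii) is the Lee-Yang property.

\begin{lemma}
\label{examples}
Let $\mu$ have range $[-a,1]$ and be symmetric about $c$. Each of the following implies the Assumption.
\begin{enumerate}
\item[(i)] $K'''$ has exactly one real zero.
\item[(ii)] The entire function $\int e^{\theta x}\mu(dx)$ has only purely imaginary zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry $K(\theta)-c\theta$ is even. With $r=K'(\theta)-c$ we have $I'(c+r)/r=\theta/(K'(\theta)-c)$. So we must show that $(K'(\theta)-c)/\theta$ is non-increasing for $\theta>0$.

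In case (i) the zero is at $0$, and $K'''$ has constant sign on $(0,\infty)$. The sign is negative because $K''>0$ and $K'$ is bounded. Hence $K'-c$ is concave on $[0,\infty)$ and vanishes at $0$, which suffices. In case (ii) Hadamard's theorem gives $e^{K(\theta)-c\theta}=\prod_j(1+\theta^2/z_j^2)$ with real $z_j$. Then $(K'(\theta)-c)/\theta=\sum_j2/(z_j^2+\theta^2)$, which decreases.
\end{proof}

Condition (ii) holds for the uniform distribution on an interval or on any number of equally spaced points, in particular on two points. It also holds for every symmetric Beta distribution, since Bessel functions of order greater than $-1$ have only real zeros. This covers the three examples of \cite{DLY}, namely Bernoulli$(.5)$, Uniform$(0,1)$ and Beta$(2,2)$, transported to $[-a,1]$.

\begin{lemma}
\label{Jensen}
Suppose the Assumption holds. Let $Y$ be a random variable with values in $[-a,1]$, and let $r=(\mathbb E(Y-c)^2)^{1/2}$. Then
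\begin{equation}
\mathbb E\,I(Y)\geq I(c+r)=I(c-r).
\end{equation}
If the two sides are finite and equal, then $|Y-c|=r$ almost surely.
\end{lemma}

\begin{proof}
Since $K(\theta)-c\theta$ is even, $I$ is symmetric about $c$, so $I(u)=\varphi((u-c)^2)$ for a function $\varphi$ on $[0,A^2/4]$. Its derivative $\varphi'(r^2)=I'(c+r)/(2r)$ is non-decreasing, analytic and unbounded, hence strictly increasing. Apply Jensen's inequality to the strictly convex function $\varphi$.
\end{proof}

\section{Maximization analysis}
\label{maximization}
Our main results are Theorems \ref{main} and \ref{general}. The left side of (\ref{ap}) increases with $a$, so $a_p$ is well defined and lies in $(0,1)$. We have $a_3=1/2$. Put $b_p=(4p)^{-1/(p-2)}$. Then $b_p<a_p$, because $(p-1)b_p^p+pb_p^{p-1}\leq 2pb_p^{p-2}=1/2$.

\begin{theorem}
\label{main}
Let $H_2$ be the cycle $C_p$ of odd length $p\geq3$, and let $\mu$ satisfy the Assumption. The model (\ref{pmf}) is Erd\H{o}s-R\'enyi at every $\beta$ with $\beta_2\geq0$ if and only if $a\leq a_p$.
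\end{theorem}

\begin{corollary}
Consider the edge-triangle model with a symmetric two-point, uniform or symmetric Beta distribution on $[-a,1]$. It is Erd\H{o}s-R\'enyi throughout the attractive half-plane if and only if $a\leq1/2$.
\end{corollary}

For example, equally likely ratings in $\{-1,0,1,2\}$ never produce macroscopic structure in the attractive edge-triangle model, whereas equally likely ratings in $\{-1,0,1\}$ do.

\begin{theorem}
\label{general}
Let $H_2$ be any finite simple graph with an odd number $p\geq3$ of edges, and let $\mu$ satisfy the Assumption. If $a\leq b_p$, the model is Erd\H{o}s-R\'enyi at every $\beta$ with $\beta_2\geq0$. If $a>a_p$ and $H_2$ has a cycle, its shortest cycle being odd, the model has broken symmetry at some $\beta$ with $\beta_2>0$.
\end{theorem}

Since $b_p\to1$, equation (\ref{ap}) gives $a_p^p=(1+o(1))/(2p)$. Therefore
\begin{equation}
b_p=1-\frac{\log(4p)+o(1)}{p},\qquad a_p=1-\frac{\log(2p)+o(1)}{p},
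\end{equation}
and the two bounds differ by $(\log2+o(1))/p$. See Table \ref{table}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{cccccc}
$p$ & $3$ & $5$ & $7$ & $9$ & $15$ \\
\hline\hline
$a_p$ & $0.500$ & $0.606$ & $0.670$ & $0.715$ & $0.792$ \\
$b_p$ & $0.083$ & $0.368$ & $0.514$ & $0.599$ & $0.730$
\end{tabular}
\end{center}
\caption{The threshold $a_p$ for the cycle, and the bound $b_p$ valid for all graphs with $p$ edges.}
\label{table}
\end{table}

The assertions about $a>a_p$ in both theorems follow from Theorem \ref{ground} in the next section. Here we prove the Erd\H{o}s-R\'enyi assertions, treating in turn the triangle, the longer cycles and general graphs.

\begin{proof}[Proof of Theorem \ref{main} for $p=3$ and $a\leq1/2$]
Let $h\in\W$ and $W=h+a\geq0$. For $x\in[0,1]$ set
\begin{equation*}
d(x)=\int W(x,y)\,dy,\qquad q(x)=\int W(x,y)^2\,dy,\qquad r(x)=\left(\int(h(x,y)-c)^2\,dy\right)^{1/2}.
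\end{equation*}
As $h-c=W-A/2$, we have
\begin{equation}
\label{qd}
q=r^2+Ad-A^2/4,\qquad |d-A/2|\leq r\leq A/2.
\end{equation}
For non-negative $w_1,w_2,w_3$,
\begin{equation}
\label{amgm}
\sum_{i\neq j}w_i^2w_j-6w_1w_2w_3=w_1(w_2-w_3)^2+w_2(w_1-w_3)^2+w_3(w_1-w_2)^2\geq0.
\end{equation}
Apply this to the values of $W$ on the three sides of a triangle and integrate. The result is $t(C_3,W)\leq\int d(x)q(x)\,dx$. Expanding $h=W-a$ then gives
\begin{equation}
\label{tri}
t(C_3,h)\leq\int_0^1\left(d(x)q(x)-3a\,d(x)^2+3a^2d(x)-a^3\right)dx.
\end{equation}
Substitute (\ref{qd}) into (\ref{tri}), and apply Lemma \ref{Jensen} to $h(x,\cdot)$ for each $x$. We obtain $\Phi(h)\leq\int G_{r(x)}(d(x))\,dx$, where
\begin{equation}
G_r(d)=\beta_1(d-a)+\beta_2\left((1-2a)d^2+\left(r^2-\frac{A^2}4+3a^2\right)d-a^3\right)-\frac12I(c+r).
\end{equation}
Because $a\leq1/2$, the function $G_r$ is convex in $d$. At the two endpoints $d=A/2\pm r$ allowed by (\ref{qd}) we have $r^2+Ad-A^2/4=d^2$, so that $G_r(A/2\pm r)=L(c\pm r)$. Hence
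\begin{equation}
\Phi(h)\leq\int_0^1\max\{L(c-r(x)),L(c+r(x))\}\,dx\leq\max L.
\end{equation}

If $h$ maximizes $\Phi$, all these inequalities are equalities. For almost every $x$ one of $c\pm r(x)$ then maximizes $L$, so $r(x)<A/2$. By the equality case of Lemma \ref{Jensen}, $|h(x,y)-c|=r(x)$ almost everywhere, and so $W>0$ almost everywhere. Equality in (\ref{amgm}) now forces $h(x,y)=h(x,z)$ for almost all $(x,y,z)$. Being symmetric, $h$ is constant.
\end{proof}

For longer cycles we replace $r(x)$ by a single global quantity and use the spectrum of $h$. Let
\begin{equation}
D(x)=1+x+\dots+x^{p-1}=p\int_0^1(1-s+sx)^{p-1}ds,
\qquad \ell_b(x)=1-(1-x)D(-b).
\end{equation}
Since $p-1$ is even, $D$ is convex on $\R$. Since $x^p=1-(1-x)D(x)$, the affine function $\ell_b$ agrees with $x^p$ at $x=-b$ and at $x=1$. Equation (\ref{ap}) says that $D(-a_p)=pa_p^{p-1}$. In other words, the chord $\ell_{a_p}$ is tangent to $x^p$ at $-a_p$.

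\begin{lemma}
\label{scalar}
Let $p\geq5$ be odd, $0<b\leq a_p$ and $-b<m\leq0$. Then
\begin{equation}
\label{sc}
m^p+\left((1-m)(m+b)\right)^{p/2}<\ell_b(m).
\end{equation}
\end{lemma}

\begin{proof}
We have $\ell_b(m)-m^p=(1-m)(D(m)-D(-b))$, so (\ref{sc}) is equivalent to
\begin{equation*}
\left((1-m)(m+b)\right)^{(p-2)/2}<\frac{D(m)-D(-b)}{m+b}.
\end{equation*}
As $b$ increases the left side increases, and the right side decreases by convexity of $D$. We may therefore take $b=a_p$. Write $m=-b\xi$ with $0\leq\xi<1$. By tangency,
\begin{equation*}
\ell_b(m)-m^p=b^p(p-1-p\xi+\xi^p)=b^p(1-\xi)^2\sum_{j=0}^{p-2}(p-1-j)\xi^j,
\end{equation*}
and (\ref{sc}) becomes
\begin{equation}
\label{sc2}
(1+b\xi)^{p/2}(1-\xi)^{(p-4)/2}<b^{p/2}\sum_{j=0}^{p-2}(p-1-j)\xi^j.
\end{equation}
At $a=0.6$ the left side of (\ref{ap}) equals $0.6^p(8p-3)/3$, which is less than $1$ for $p=5$ and decreases in $p$ from there. So $b>0.6$, and consequently
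\begin{equation}
\label{bp}
b^p=\frac1{p-1+p/b}>\frac3{8p-3}.
\end{equation}

Suppose $p\geq7$. By (\ref{bp}), $(p-1)^2b^p>108/53>1.4^2$. The right side of (\ref{sc2}) therefore exceeds $1.4(1+5\xi/6)\geq1.4+\xi$. Since $(1+b\xi)(1-\xi)\leq1-\xi^2$, the left side is at most $(1+\xi)^2(1-\xi^2)\leq1+2\xi-2\xi^3$. This proves (\ref{sc2}), because $\xi-2\xi^3\leq2/(3\sqrt6)<0.4$.

Suppose $p=5$. Then $b<0.61$, since $4(0.61)^5+5(0.61)^4>1$, and $b^{5/2}>0.28$ by (\ref{bp}). The right side of (\ref{sc2}) exceeds $1.12+0.84\xi+0.56\xi^2$. By the arithmetic-geometric mean inequality with weights $5/6$ and $1/6$, the left side is at most
\begin{equation*}
\left(1+\frac{5b-1}6\,\xi\right)^3\leq(1+0.35\xi)^3\leq1+1.05\xi+0.42\xi^2.
\end{equation*}
The difference of the two bounds is $0.12-0.21\xi+0.14\xi^2$. It has negative discriminant and is therefore positive.
\end{proof}

\begin{lemma}
\label{spectral}
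Let $p\geq5$ be odd and $-1<b\leq a_p$. Let $g$ be a bounded symmetric measurable function on $[0,1]^2$ whose mean $m$ lies in $(-b,1)$, and suppose that $\int(1-g)(g+b)=0$. Then $t(C_p,g)<\ell_b(m)$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of the integral operator with kernel $g$. Then
\begin{equation*}
t(C_p,g)=\sum_i\lambda_i^p,\qquad v:=\sum_i\lambda_i^2=\int g^2=b+(1-b)m.
\end{equation*}
Suppose first that $m<0$, so that $b>0$. Testing the operator on the constant function shows that it has an eigenvalue $\lambda\leq m$. Hence
\begin{equation*}
t(C_p,g)\leq\lambda^p+(v-\lambda^2)^{p/2}\leq m^p+(v-m^2)^{p/2}.
\end{equation*}
As $v-m^2=(1-m)(m+b)$, Lemma \ref{scalar} applies.

Suppose next that $m\geq0$. We use $t(C_p,g)\leq v^{p/2}$. The function $f(x)=(b+(1-b)x)^{p/2}-\ell_b(x)$ is strictly convex on $[\max(0,-b),1]$, and $f(1)=0$. If $b\leq0$ then $f(-b)=0$, and if $b>0$ then $f(0)<0$ by Lemma \ref{scalar}. In both cases $f(m)<0$.
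\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $p\geq5$ and $a\leq a_p$]
Suppose that $h$ is a non-constant maximizer of $\Phi$. Put $m=m(h)$ and $r=(\int(h-c)^2)^{1/2}$, so that $|m-c|<r\leq A/2$. Note that $c>0$. Let
\begin{equation*}
z=c+r\in(c,1],\qquad b=\frac{r-c}{z}=1-\frac{2c}z\in(-1,a].
\end{equation*}
The function $g=h/z$ has mean in $(-b,1)$, and $z^2\int(1-g)(g+b)=r^2-\int(h-c)^2=0$. Write $m=\sigma(c-r)+(1-\sigma)(c+r)$ with $0<\sigma<1$. Lemma \ref{spectral} gives
\begin{equation*}
t(C_p,h)<z^p\ell_b(m/z)=\sigma(c-r)^p+(1-\sigma)(c+r)^p.
\end{equation*}
By Lemma \ref{Jensen}, $I(c\pm r)\leq\int I(h)<\infty$. Therefore $\Phi(h)<\sigma L(c-r)+(1-\sigma)L(c+r)\leq\max L$, a contradiction.
\end{proof}

For a general graph $H_2$ we disregard how its edges are attached to one another, and let each of them choose its weight freely.

\begin{proof}[Proof of Theorem \ref{general} for $a\leq b_p$]
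Put $\gamma=-\beta_1/\beta_2$ and $J=I/(2\beta_2)$, and define on $[-a,1]^p$
\begin{equation}
F(u_1,\dots,u_p)=\prod_{i=1}^pu_i-\frac1p\sum_{i=1}^p\left(\gamma u_i+J(u_i)\right).
\end{equation}
Then $\Phi(h)/\beta_2$ is the integral over $x\in[0,1]^{V(H_2)}$ of $F$, evaluated at the $p$ numbers $h(x_i,x_j)$ with $\{i,j\}\in E(H_2)$. We claim that every maximizer of $F$ is diagonal, meaning that all its coordinates are equal. Granting this, a maximizer $h$ of $\Phi$ gives equal weights to all edges of $H_2$ for almost every $x$. Of two distinct edges, each has a vertex outside the other. So $h$ does not depend on one of its two variables, and by symmetry it is constant.

To prove the claim, note that $F$ attains its maximum, and only at interior points because $J'$ diverges at the ends of the range. At a maximizer,
\begin{equation}
\label{stat}
J'(u_i)+\gamma=p\prod_{l\neq i}u_l,\qquad\text{so}\qquad J'(u_i)-J'(u_j)=-p(u_i-u_j)\prod_{l\neq i,j}u_l.
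\end{equation}
Since $J'$ is strictly increasing,
\begin{equation}
\label{sign}
\prod_{l\neq i,j}u_l<0\qquad\text{whenever }u_i\neq u_j.
\end{equation}
Suppose there is a non-diagonal maximizer, and let $P$ be the product of its coordinates. If $P<0$, then by (\ref{sign}) unequal coordinates have the same sign, so all coordinates are negative. If $P=0$, then by (\ref{sign}) exactly one coordinate vanishes and the others have a common sign, which is negative. If $P>0$, then unequal coordinates have opposite signs. In that case the coordinates take just two values $y<0<w$, and $y$ occurs a positive even number of times. For even $j$, the value of $F$ at a point with $j$ coordinates $y$ and $p-j$ coordinates $w$ is $|y|^jw^{p-j}$ plus an affine function of $j$. This is convex in $j$. Its maximum over $\{0,2,\dots,p-1\}$ is attained at some $j>0$, hence also at $j=p-1$. Thus $(w,y,\dots,y)$ is a maximizer too, and in particular
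\begin{equation*}
F(w,y,\dots,y)\geq\frac1pF(w,\dots,w)+\frac{p-1}pF(y,\dots,y).
\end{equation*}
This reads $pw|y|^{p-1}+(p-1)|y|^p\geq w^p$, that is, $|y|\geq a_pw$.

In all three cases we have found a maximizer $(u_i)$ whose smallest coordinate $y<0$ and largest coordinate $w$ satisfy $y<w\leq|y|/a_p$, and whose remaining $p-2$ coordinates lie in $[y,0)$. Let $\rho$ be $p$ times the absolute value of the product of these remaining coordinates. Then $0<\rho\leq p|y|^{p-2}$, and (\ref{stat}) gives
\begin{equation}
\label{stat2}
J'(w)-J'(y)=\rho(w-y),\qquad\gamma=\rho|y|-J'(w).
\end{equation}
Let $r=c-y$, and let $z=c+r$ be the mirror image of $y$. Then $|y|\leq r$. Also $az-|y|=(1-a)(a-|y|)\geq0$, so $|y|\leq az$ and $w\leq z$. Put $\kappa=-J'(y)/r>0$. By the Assumption, $|J'(u)|\leq\kappa|u-c|$ on $[y,z]$, whence
\begin{equation}
\label{cost}
J(z)-J(u)\leq\frac\kappa2\left(r^2-(u-c)^2\right)=\frac\kappa2(z-u)(u-y)\qquad\text{for }u\in[y,z].
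\end{equation}

If $w\leq c$, then $J'(w)-J'(y)\geq\kappa(w-y)$, so (\ref{stat2}) gives $\kappa\leq\rho$ and $\gamma\leq\rho r+\kappa r$. If $w>c$, then $J'(w)>0$, so (\ref{stat2}) gives $\kappa r\leq\rho(w-y)\leq2\rho r$ and $\gamma\leq\rho r$. Either way $\kappa\leq2\rho$ and $\gamma\leq2\rho r$. Writing $\xi_i=u_i-y\in[0,2r]$ and using (\ref{cost}), we get
\begin{equation*}
\gamma(z-u_i)+J(z)-J(u_i)\leq\rho(2r-\xi_i)(2r+\xi_i)\leq\rho(z+|y|)^2\leq pa^{p-2}(1+a)^2z^p.
\end{equation*}
Since $\prod u_i\leq|y|^{p-1}z\leq a^{p-1}z^p$, it follows that
\begin{equation}
\label{final}
F(z,\dots,z)-F(u_1,\dots,u_p)\geq z^p\left(1-a^{p-2}\left(a+p(1+a)^2\right)\right).
\end{equation}
Finally, $a^{p-2}\leq1/(4p)$ implies $p(1-a)\geq1-a^{p-2}\geq11/12$. So $4p-p(1+a)^2=p(1-a)(3+a)>a$, and the right side of (\ref{final}) is positive. This contradicts maximality and proves the claim.
\end{proof}

\section{Near-degenerate asymptotics}
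\label{asymptotics}
We now send $\beta$ to infinity in a fixed direction of the attractive half-plane. The Assumption is not used in this section. For $\gamma\in\R$ let
\begin{equation}
E_\gamma(h)=t(H_2,h)-\gamma\,m(h),
\end{equation}
and call the maximizers of $E_\gamma$ on $\W$ the \emph{ground states} in direction $\gamma$. The first lemma is a standard zero temperature argument; compare \cite{YRF} \cite{BDGZ}.

\begin{lemma}
\label{zero}
Let $\beta_2\to\infty$ and $\beta_1/\beta_2\to-\gamma$ along a sequence, and let $h_\beta$ be any maximizer of $\Phi$ at $\beta$. Then every limit point of $h_\beta$ in the cut metric is a ground state in direction $\gamma$.
\end{lemma}

\begin{proof}
Let $g$ be a ground state and $g_\epsilon=(1-\epsilon)g+\epsilon c$ with $0<\epsilon<1$. Then $I(g_\epsilon)$ is bounded. As $I\geq0$,
\begin{equation*}
E_{-\beta_1/\beta_2}(h_\beta)\geq\Phi(h_\beta)/\beta_2\geq\Phi(g_\epsilon)/\beta_2\longrightarrow E_\gamma(g_\epsilon).
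\end{equation*}
By continuity every limit point $h$ satisfies $E_\gamma(h)\geq E_\gamma(g_\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}
\label{perturb}
Suppose that the shortest cycle of $H_2$ has odd length. Let $f$ equal $1$ on $[0,1/2]$ and $-1$ on $(1/2,1]$. For $u\neq0$ and all small $\delta>0$, the function $h(x,y)=u+\delta f(x)f(y)$ satisfies $m(h)=u$ and $t(H_2,h)>u^p$.
\end{lemma}

\begin{proof}
The mean is $u$ because $\int f=0$. Expanding the product gives $t(H_2,h)=\sum_Su^{p-|S|}\delta^{|S|}$, summed over the sets $S\subseteq E(H_2)$ in which every vertex has even degree. Every non-empty such $S$ contains a cycle. If the shortest cycles have length $l$ and there are $N$ of them, then $t(H_2,h)=u^p+Nu^{p-l}\delta^l+O(\delta^{l+1})$. The exponent $p-l$ is even.
\end{proof}

In \cite{DLY} the line $\beta_1=-\beta_2$ separates two degenerate states. The next theorem shows that, for every $H_2$ and every $\mu$, a picture of this kind persists precisely up to $a=a_p$, with a rotated line.

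\begin{theorem}
\label{ground}
Let $\mu$ be any distribution with range $[-a,1]$, and let $H_2$ be any finite simple graph with an odd number $p\geq3$ of edges.
\begin{enumerate}
\item[(i)] Suppose $a\leq a_p$, and put $\gamma^*=(1+a^p)/(1+a)$. The only ground state is the constant $1$ when $\gamma<\gamma^*$, and the constant $-a$ when $\gamma>\gamma^*$.
\item[(ii)] Suppose $a>a_p$ and $pa_p^{p-1}<\gamma<pa^{p-1}$. Then neither $1$ nor $-a$ is a ground state. If moreover $H_2$ has a cycle, its shortest cycle being odd, the model has broken symmetry at $(-\gamma\beta_2,\beta_2)$ for all large $\beta_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We claim that $\prod_{i=1}^pu_i\leq\frac1p\sum_{i=1}^p\ell_a(u_i)$ on $[-a,1]^p$. Both sides are affine in each coordinate, so it suffices to check the vertices of the cube. At a vertex with $j$ coordinates equal to $-a$ the claim reads $(-a)^j\leq1-j(1+a^p)/p$. This is an equality for $j=0$ and $j=p$, and for $j=p-1$ it is the condition $a\leq a_p$. For $0<j<p-1$ it follows from the cases $j=0$ and $j=p-1$, since $(-a)^j\leq a^j$ and $a^j$ is convex in $j$. Integrating the claim gives $E_\gamma(h)\leq\ell_a(m(h))-\gamma m(h)$, with equality at the constants $-a$ and $1$. The right side is affine in $m(h)$ with slope $\gamma^*-\gamma$, and (i) follows.

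(ii) Write $\gamma=pb^{p-1}$ with $a_p<b<a$. The function $E_\gamma(u)=u^p-\gamma u$ strictly increases for $u\leq-b$, strictly decreases on $[-b,b]$ and strictly increases for $u\geq b$. Moreover
\begin{equation*}
E_\gamma(-b)-E_\gamma(1)=(p-1)b^p+pb^{p-1}-1>0.
\end{equation*}
So the unique best constant is the interior point $-b$. If the shortest cycle is odd, Lemma \ref{perturb} improves on it, and no ground state is constant. Since the constant graphons form a compact set, Lemma \ref{zero} shows that no maximizer of $\Phi$ is constant once $\beta_2$ is large.
\end{proof}

This completes the proofs of Theorems \ref{main} and \ref{general}. Part (i) might suggest that Theorem \ref{main} holds for all distributions, or at least for all symmetric ones. In fact the unit interval cannot be enlarged at all in that generality.

\begin{proposition}
\label{counter}
Let $a>0$ be arbitrary. Suppose that $H_2$ has an odd number of edges and a cycle, its shortest cycle being odd. There is a distribution with four atoms, with range $[-a,1]$ and symmetric about $c$, for which the model has broken symmetry at some $\beta$ with $\beta_2>0$.
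\end{proposition}

\begin{proof}
We indicate the weight distribution by a subscript. Let $\nu$ be uniform on $\{-a,-a/2\}$, and put $u=-3a/4$ and $\gamma=pu^{p-1}$. By concavity, $u$ maximizes $x^p-\gamma x$ over $[-a,-a/2]$, so $\max L_\nu\leq\beta_2E_\gamma(u)$ when $\beta_1=-\gamma\beta_2$. Lemma \ref{perturb} provides a graphon $h$, taking two values in $(-a,-a/2)$, with $E_\gamma(h)>E_\gamma(u)$. As $I_\nu(h)$ is bounded, we can fix $\beta=(-\gamma\beta_2,\beta_2)$ with $\beta_2$ so large that $\Phi_\nu(h)>\max L_\nu$.

Let $\mu_N$ give the points $-a,\,-a/2,\,1-a/2,\,1$ masses proportional to $e^{-Na},e^{-Na/2},e^{-Na/2},e^{-Na}$. It is symmetric about $c$. The tilted distribution $\nu_N(dx)\propto e^{-Nx}\mu_N(dx)$ has masses proportional to $1,1,e^{-N},e^{-N(1+a)}$. Thus $\nu_N\geq(1-o(1))\nu$ as $N\to\infty$, which gives $I_{\nu_N}\leq I_\nu+o(1)$ uniformly. Also $K_{\nu_N}\to K_\nu$ pointwise, which gives $\liminf I_{\nu_N}(u_N)\geq I_\nu(\lim u_N)$ for every convergent sequence $u_N$. By compactness of $[-a,1]$,
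\begin{equation*}
\limsup_{N\to\infty}\,\max L_{\nu_N}\leq\max L_\nu<\Phi_\nu(h)\leq\liminf_{N\to\infty}\Phi_{\nu_N}(h).
\end{equation*}
So for large $N$ the model with distribution $\nu_N$ has broken symmetry at $\beta$. Since $I_{\nu_N}(x)-I_{\mu_N}(x)-Nx$ is constant, the model with distribution $\mu_N$ has broken symmetry at $(\beta_1-N/2,\beta_2)$.
\end{proof}

It remains to see what replaces the Erd\H{o}s-R\'enyi graph in the edge-triangle model when $a>1/2$. Divide $[0,1]$ into $k$ equal intervals, and let the \emph{$k$-faction graphon} $h_k$ equal $1$ when both variables lie in the same interval and $-a$ otherwise. Put $\gamma_0=-\infty$ and
\begin{equation}
\gamma_k=3a^2-(1+a)(2a-1)\left(\frac1k+\frac1{k+1}\right),\qquad k\geq1.
\end{equation}
At $a=1/2$ all the $\gamma_k$ with $k\geq1$ equal $\gamma^*=3/4$. For $a>1/2$ they increase strictly to $3a^2$, so the single separating line of Theorem \ref{ground} opens into a fan.

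\begin{theorem}
\label{factions}
Let $H_2$ be a triangle, and let $\mu$ be any distribution with range $[-a,1]$, where $a>1/2$.
\begin{enumerate}
\item[(i)] Let $\beta_2\to\infty$ and $\beta_1/\beta_2\to-\gamma$. The maximizers of $\Phi$ converge in the cut metric to $h_k$ if $\gamma_{k-1}<\gamma<\gamma_k$ with $k\geq1$, and to the constant $-a$ if $\gamma\geq3a^2$.
\item[(ii)] For every $k\geq2$ and all sufficiently large $\beta_2$, depending on $k$, the derivative $\partial\psi_\infty^\beta/\partial\beta_1$ has a jump at a point $\beta_1=r_k(\beta_2)$. As $\beta_2\to\infty$, the ratio $r_k(\beta_2)/\beta_2$ tends to $-\gamma_k$ and the size of the jump tends to $(1+a)/(k(k+1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U=(h+a)/A$, which takes values in $[0,1]$. Denote by $e$, $s$ and $\tau$ its edge, two-star and triangle densities, and note that $\tau\leq s$. Expanding $h=AU-a$, we find that up to an additive constant
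\begin{equation}
\label{energy}
E_\gamma(h)=A^3\tau-3aA^2s+(3a^2-\gamma)Ae=-A^2(2a-1)\left(\frac{3s-\tau}2+\eta(s-\tau)-\zeta e\right),
\end{equation}
where
\begin{equation*}
\eta=\frac{A}{2a-1}-\frac12>0,\qquad\zeta=\frac{3a^2-\gamma}{A(2a-1)}.
\end{equation*}
Let $g$ be the function on $[0,1]$ that agrees with $e^2$ at $0$ and at the points $1/k$, and is affine between consecutive points $1/k$. It is convex. Its slope on $[1/(k+1),1/k]$ is $1/k+1/(k+1)$, which is the value of $\zeta$ at $\gamma=\gamma_k$.

The graphon $1-U$ has edge density $1-e$ and triangle density $1-3e+3s-\tau$. Bollob\'as \cite{Bollobas} proved that the triangle density of a $[0,1]$-valued graphon is bounded below by the piecewise linear function of the edge density through the Tur\'an points $\left(1-\frac1k,(1-\frac1k)(1-\frac2k)\right)$. In our notation,
\begin{equation}
\label{Boll}
\frac{3s-\tau}2\geq g(e).
\end{equation}
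Razborov \cite{Razborov} determined the exact minimum, which is strictly concave between the $k$th and $(k+1)$st Tur\'an points for $k\geq2$. Hence (\ref{Boll}) is strict when $1/(k+1)<e<1/k$ and $k\geq2$.

By (\ref{Boll}), the last bracket in (\ref{energy}) is at least $g(e)-\zeta e$. Equality holds for the constant $-a$, and for $h_k$, where $e=1/k$ and $s=\tau=1/k^2$. So $h$ is a ground state exactly when $e$ minimizes $g(e)-\zeta e$ and $s=\tau=g(e)$. This forces $e=0$ if $\gamma\geq3a^2$, and $e=1/k$ if $\gamma_{k-1}<\gamma<\gamma_k$. If $\gamma=\gamma_k$ with $k\geq2$, it forces $e\in\{1/k,1/(k+1)\}$.

We check that $e=1/k$ and $s=\tau=1/k^2$ characterize $h_k$. Since $s=e^2$, almost every vertex has degree $1/k$ in $U$, so the eigenvalues $\lambda_i$ of $U$ are at most $1/k$. Then
\begin{equation*}
\tau=\sum_i\lambda_i^3\leq\frac1k\int U^2\leq\frac ek=\tau.
\end{equation*}
Thus $U$ takes only the values $0$ and $1$, and all its non-zero eigenvalues equal $1/k$. The latter means that $\int U(x,y)U(y,z)\,dy=U(x,z)/k$ almost everywhere. So for almost every pair $(x,z)$, the neighborhoods of $x$ and $z$ coincide if $U(x,z)=1$ and are disjoint otherwise, up to null sets. It follows that $U$ is the indicator of an equivalence relation with classes of measure $1/k$, and $h=h_k$ after relabeling. Part (i) now follows from Lemma \ref{zero}.

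For (ii), let $m_k=m(h_k)=-a+A/k$. Fix $\delta>0$ with $[\gamma_k-\delta,\gamma_k+\delta]\subset(\gamma_{k-1},\gamma_{k+1})$, and fix $0<\epsilon<(m_k-m_{k+1})/2$. In these directions the only ground states are $h_k$ and $h_{k+1}$. By Lemma \ref{zero} and compactness, for all large $\beta_2$ and all $\beta_1$ in
\begin{equation*}
B=\left[-(\gamma_k+\delta)\beta_2,\,-(\gamma_k-\delta)\beta_2\right],
\end{equation*}
every maximizer of $\Phi$ has mean within $\epsilon$ of $m_{k+1}$ or of $m_k$. The first alternative holds at the left end of $B$ and the second at the right end. Now $\psi_\infty^\beta$ is convex in $\beta_1$, and the mean of any maximizer is a subgradient. By monotonicity of subgradients there is a unique point $r_k(\beta_2)$ at which $(m_k+m_{k+1})/2$ is a subgradient, and it lies in $B$. Applying this with $\delta/2$ as well, we see that for large $\beta_2$ the point is interior to $B$. The left and right derivatives there are then within $\epsilon$ of $m_{k+1}$ and $m_k$ respectively. Since $\delta$ and $\epsilon$ can be arbitrarily small and $m_k-m_{k+1}=A/(k(k+1))$, the proof is complete.
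\end{proof}

\begin{remark}
For weights $\pm1$, the classical setting of structural balance, $\gamma_1=0$, $\gamma_2=4/3$, $\gamma_3=11/6$ and $\gamma_k\to3$. The triangle term by itself favors at most two camps. Theorem \ref{factions} shows that a bias towards negative ties selects the weakly balanced states of Davis \cite{Davis}, with any prescribed number of camps.
\end{remark}

\begin{remark}
By Theorem \ref{ground}, the ground states present no obstruction to replacing $b_p$ by $a_p$ in Theorem \ref{general}. Whether this can be done for every $H_2$, for instance for the complete graph on six vertices, is left open.
\end{remark}

\end{document}
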